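\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\n}{\mathbf n}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ud}{\mathrm d}

\title{Market completion and utility maximisation by time-change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine when a market with jumps is a complete continuous market observed along a time-change. The continuous market must have a state price density, keep non-negative wealth non-negative, and reveal nothing about the future at the observation times. We consider a multidimensional semimartingale with an equivalent local martingale measure, on a finite horizon and in a countably generated filtration with trivial initial sigma-algebra. Such a completion exists if and only if the price spans the continuous martingales and no martingale jumps on a predictable set on which the price does not jump. Every equivalent local martingale measure is then the pricing rule of a completion. In particular, L\'evy models can be completed without adding any asset.
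As an application, under the assumptions of Kramkov and Schachermayer, we find for each utility function and initial wealth a continuous market with the same value and the same optimal strategy. It is complete under the two conditions above, even when the dual optimiser is not a martingale measure. The main tool is a version of Monroe's embedding theorem that controls the filtration and the stochastic integrals.
\end{abstract}

\section{Introduction}

A \emph{time-change} $\Lambda$ turns a process $X$, running in business time, into the process $X_\Lambda$ seen in calendar time. Since the work of Clark \cite{Cl} it has been used to build price models from Brownian motion, and by Monroe's theorem \cite{Mo2} every real semimartingale arises in this way. See, e.g., \cite{BS,GMY}. A jump of the price is then a piece of continuous path traversed in no calendar time. In this paper we study whether this picture extends from the price to the whole \emph{market}, that is, to the information, the admissible strategies, the martingale measures and the optimal portfolios.

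\medskip
The motivation comes from Di Nunno, Haferkorn, Khedher and Vanmaele \cite{DHKV}. They consider $S=S_0+W_\Lambda+A$, where $\Lambda$ has finitely many jumps and is independent of the Brownian motion $W$, and they move a utility maximisation problem to business time by change of variable formulas. For a general finite variation part $A$ this gives an upper bound for the value. They ask for a filtration that gives equality, and for an extension to L\'evy noise. If $W$ and $\Lambda$ are kept fixed, an investor who trades inside the jumps can do strictly better than one who does not (Example \ref{ex}). However, $S$ does not determine what happens inside its jumps. We therefore choose the interpolation together with the filtration, and we allow unrestricted trading in business time.

We call a continuous market $X$ a \emph{refinement} of $S$ if $S=X_\Lambda$, admissible strategies remain admissible, $X$ has a state price density, and nothing about the future is revealed at the times $\Lambda_t$ (Definition \ref{def:ref}). Throughout, the horizon is finite and the filtration is countably generated with trivial initial sigma-algebra.

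\medskip
The \emph{first main result} is an embedding theorem (Theorem \ref{thm:embed}). Every $\R^d$-valued semimartingale $S$ is a time-change of a continuous local martingale $X$, in such a way that every non-negative supermartingale $x+\int H\,\ud S$ is the time-change of a non-negative integral of $X$. Under two conditions on the filtration, $X$ has the predictable representation property, although $S$ may have a continuum of jump sizes.
Earlier results embed a single process. Monroe \cite{Mo1,Mo2} treats martingales and semimartingales, Heath \cite{He} interpolates discrete-time martingales, and Gushchin and Urusov \cite{GU} embed a non-negative supermartingale in a geometric Brownian motion. They do not address a whole family of stochastic integrals, nor predictable representation. Vidmar and Warren \cite{VW} recently showed that a regenerative embedding of a L\'evy process with a Brownian part, other than a multiple of Brownian motion, needs extra randomness. We also use extra randomness, and we do not claim that $X$ generates the business time filtration.

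\medskip
The \emph{second main result} characterises completion by time-change (Theorem \ref{thm:complete}). A market with an equivalent local martingale measure has a complete refinement if and only if the continuous martingale part of $S$ spans all continuous martingales, and no martingale jumps on a predictable set on which $S$ does not jump. In that case every equivalent local martingale measure comes from a complete refinement. That frequent trading can replace missing assets is a classical theme, see \cite{DH}. In calendar time, however, the number of assets needed is dictated by the filtration, and a L\'evy market needs infinitely many in general, see \cite{CNS}. In business time the stock alone suffices.

\medskip
We then turn to utility maximisation. In Brownian models, \cite{KLSX,HP} solve an incomplete problem in a \emph{least favourable completion} by fictitious assets. For general semimartingales, Kramkov and Schachermayer \cite{KS} showed that the dual optimiser is only a supermartingale deflator, and need not even be a local martingale. It is then not the state price density of any completion by assets. We prove that every strictly positive supermartingale deflator is the time-changed state price density of a refinement (Theorem \ref{thm:defl}). Under the assumptions of \cite{KS} this gives, for the value functions,
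\[
u_S(x)=\min\{u_X(x):\ X\text{ a refinement of }S\},
\]
and the minimum is attained by a complete refinement whenever one exists (Theorem \ref{thm:util}). The minimiser depends on the utility function and on $x$.

\medskip
Our construction borrows three ideas. Each jump is interpolated through the heat equation, as in Bass's solution of the Skorokhod problem \cite{Ba}. Its volatility is shown not to vanish by analyticity, as in the theory of endogenous completeness \cite{AR}. The pieces are put together as in It\^o's excursion theory \cite[Chapter XII]{RY}.

\medskip
The paper has the following structure. Section \ref{S2} sets the framework and gives an elementary change of variable formula. Section \ref{S3} contains the construction and the embedding theorem. Section \ref{S4} applies it to market completion and utility maximisation. Two technical proofs are given in the Appendix.

\section{Framework, extension of time and change of variable}\label{S2}

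Fix $T\in(0,\infty)$ and a probability space $(\Omega,\F,\PP)$ with a filtration $\FF=(\F_t)_{0\le t\le T}$ satisfying the usual conditions. We assume that $\F_0$ is trivial and that $\F=\F_T$ is countably generated up to null sets. Let $S$ be an $\R^d$-valued semimartingale with continuous martingale part $S^c$. We write $L(S)$ for the $S$-integrable predictable processes, $H\bullet S$ for the vector stochastic integral, $w*\mu$ for the integral w.r.t.\ a random measure, and $v\cdot v'$ for the scalar product. For stochastic calculus we refer to \cite{Ja,JS}.

\subsection{Time extensions}

\begin{definition}\label{def:ext}
A \emph{time extension} consists of an extension of $(\Omega,\F,\PP)$, a filtration $\GG=(\G_r)_{r\ge0}$ on it satisfying the usual conditions, and a strictly increasing right-continuous family $(\Lambda_t)_{0\le t\le T}$ of finite $\GG$-stopping times. We require that $\Lambda_0=0$, that $\G_0$ is trivial, that $\G_\infty=\G_{\Lambda_T}$, and that
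\begin{equation}\label{eq:imm}
\EE[\eta\mid\G_{\Lambda_t}]=\EE[\eta\mid\F_t],\qquad \eta\in L^1(\F),\quad 0\le t\le T.
\end{equation}
\end{definition}

Condition \eqref{eq:imm} excludes inside information. We set $\Lambda_{T+u}=\Lambda_T+u$ for $u\ge0$. All other calendar time processes and filtrations are constant after $T$, and business time prices are constant after $\Lambda_T$.

The generalised inverse $\Gamma_r=\inf\{t:\Lambda_t>r\}$ is continuous and satisfies $\{\Gamma_r\le t\}=\{r\le\Lambda_t\}$. It equals $t$ exactly on $[\Lambda_{t-},\Lambda_t]$. When this interval is not a point, we call it the \emph{gap} at $t$. If $\tau$ is a stopping time of $(\G_{\Lambda_t})$, for instance $\tau=\Gamma_r$, then $\Lambda_\tau$ is a $\GG$-stopping time, see \cite[Chapter X]{Ja}.

The next formula is of the type found in \cite{Ja,Ko,DHKV}. Its proof is in the Appendix.

\begin{lemma}\label{lem:cov}
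In a time extension, let $X$ be a continuous $\GG$-semimartingale with $X_\Lambda=S$. If $H$ is $\FF$-predictable, then $H_\Gamma$ is $\GG$-predictable. If moreover $H\in L(S)$ and $H_\Gamma\in L(X)$, then a.s.
\begin{equation}\label{eq:cov}
(H_\Gamma\bullet X)_r=(H\bullet S)_{t-}+H_t\cdot(X_r-S_{t-}),\qquad r\in[\Lambda_{t-},\Lambda_t],\quad 0<t\le T.
\end{equation}
In particular, $(H_\Gamma\bullet X)_\Lambda=H\bullet S$.
\end{lemma}

\subsection{Two conditions on the filtration}

The following conditions decide whether a market can be completed.
\begin{itemize}
\item[\textbf{C.1}] Every continuous $\FF$-martingale starting at $0$ is a stochastic integral w.r.t.\ $S^c$.
\item[\textbf{C.2}] If $D$ is a predictable set and $\ind_D\bullet S$ is continuous, then $\ind_D\bullet N$ is continuous for every $\FF$-martingale $N$.
\end{itemize}
For an arbitrary semimartingale we need a slightly stronger form of C.2.
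\begin{itemize}
\item[\textbf{C.2$'$}] The conclusion of C.2 holds whenever $\ind_D\bullet S$ is a predictable process.
\end{itemize}
For the markets of Section \ref{S4} the two forms are equivalent.

\section{Embedding of a semimartingale and of its stochastic integrals}\label{S3}

In this section $S$ is an arbitrary semimartingale. The plan is to encode each possible jump of the filtration by one real number, and to disclose that number gradually through one Brownian motion. A finite part of the jump measure is \emph{deferred} to two later stages, which absorb the drift and the non-integrable jumps.

\subsection{The characteristics}

Choose bounded martingales $N^j$, $j\ge1$, starting at $0$, whose terminal values together with the constants are total in $L^2(\F)$. Scale them so that $\sum_j\EE[(N^j_T)^2]<\infty$. In the Hilbert space $E=\R^d\times\ell^2$ consider the \emph{marks}
\[
z_t=\big(\Delta S_t,(\Delta N^j_t)_{j\ge1}\big),\qquad\text{which satisfy}\quad \sum_{t\le T}|z_t|^2<\infty .
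\]
Let $\mu=\sum_{z_t\ne0}\delta_{(t,z_t)}$ and let $\nu$ be its compensator. Let $f(z)\in\R^d$ be the first component of $z$, and put $q(z)=|z|^2/(1+|z|^2)$. Since $|(1-q)f|\le 1/2$, we have
\begin{equation}\label{eq:dec}
S=S_0+S^c+M'+B+(qf)*\mu,
\end{equation}
where $M'$ is a purely discontinuous local martingale and $B$ is predictable of finite variation. The increasing process $K=q*\nu+\mathrm{Var}(B)$ is finite and predictable, hence locally bounded. Write
\[
\nu(\ud t,\ud z)=F_t(\ud z)\,\ud K_t,\qquad \ud B_t=\beta_t\,\ud K_t,\qquad a_t=\Delta K_t .
\]
We take predictable versions such that $F(\{0\})=0$ and $\int q\,\ud F+|\beta|=1$ identically. On $\{a>0\}$ we also arrange that $aF(E)\le1$, that $\beta=\int(1-q)f\,\ud F$, and that each $\ell^2$-coordinate of $z$ has $F$-integral zero. The last property expresses that the $N^j$ are martingales.

\subsection{One jump with frozen characteristics}

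First we fix $(\omega,t)$ and omit it from the notation. Define
\[
\begin{array}{lll}
\bar F=F+\delta_0, & p=q+\ind_{\{0\}}, &\text{if }a=0,\\[2pt]
\bar F=F+(a^{-1}-F(E))\,\delta_0,\quad & p=q+\frac{a}{1+a}(1-q),\quad &\text{if }a>0.
\end{array}
\]
The deferred measure $G=p\bar F$ is equivalent to $\bar F$. Its mass $g$ satisfies $(1+a)g=1+\int q\,\ud F\in[1,2]$. Add a point $\dagger$ to $E$ and set
\[
F^\dagger=(1-p)\bar F+g\,\delta_\dagger,\qquad f(\dagger)=c:=-\frac{\beta}{(1+a)g}.
\]
Then $|c|\le1$ and $\int|f|^2\,\ud F^\dagger\le3$. If $a>0$, then $F^\dagger$ has mass $1/a$ and $\int f\,\ud F^\dagger=0$.

Let $e$ be the coordinate process on $C(\R,\R)$, with natural filtration $(\W_s)_{s\in\R}$. We define a measure $\n$ and a starting time $s_*$ as follows.
\begin{itemize}
\item If $a>0$, then $s_*=-1$. Under the probability $a\n$, the path vanishes up to time $-1$ and is a Brownian motion afterwards.
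\item If $a=0$, then $s_*=-\infty$ and $\n=\int_\R\mathrm{Law}(y+W)\,\ud y$, where $W$ is a two-sided Brownian motion with $W_0=0$.
\end{itemize}
In the second case each $e_s$ is distributed according to Lebesgue measure. In both cases, for $s>s_*$, the increments after $s$ form a Brownian motion independent of $\W_s$. For $a=0$ this is the reversibility of Lebesgue measure for the heat semigroup $(P_u)$.

Choose $\psi:\R\to E\cup\{\dagger\}$ such that the distribution of $\psi(e_0)$ under $\n$ agrees with $F^\dagger$ away from $0$. Choose $\chi:\R\to E$ carrying the standard normal law to $G/g$. If $G$ is a point mass, take $\chi$ constant and put $\iota=0$. Otherwise put $\iota=1$. The set of deferred paths is $\Phi=\{\psi(e_0)=\dagger\}$, and $\n(\Phi)=g$. The \emph{final mark} of a path is
\[
\bar z=\psi(e_0)\ \text{ off }\Phi,\qquad \bar z=\chi(e_\iota-e_0)\ \text{ on }\Phi .
\]
Its distribution agrees with $F$ away from $0$, and equals $\bar F$ if $a>0$.

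Let $\Pi$ be the orthogonal projection onto $\{v\in\R^d:\int|v\cdot f|\,\ud G<\infty\}$, and put $m=g^{-1}\int\Pi f\,\ud G$. Let $v_0$ be the first non-zero column of $I-\Pi$, with $v_0=0$ if $\Pi=I$. The interpolating path $\xi$ has three stages:
\begin{align}
\xi_s&=\n\big(f(\psi(e_0))\mid\W_s\big), && s_*<s\le0,\label{st1}\\
\xi_s&=c-m+\n\big(\Pi f(\bar z)\mid\W_s\big)+(e_s-e_0)v_0, && 0\le s\le\iota,\ \text{ on }\Phi,\label{st2}\\
\xi_s&=f(\bar z)+(1+e_s-e_\iota)\big(\xi_\iota-f(\bar z)\big), && \iota\le s\le\kappa,\ \text{ on }\Phi.\label{st3}
\end{align}
On $\Phi$, $\kappa$ is the first time $s\ge\iota$ at which \eqref{st3} equals $f(\bar z)$. Off $\Phi$ we put $\kappa=0$. Thus $\kappa$ is an a.e.\ finite stopping time and $\xi_\kappa=f(\bar z)$. We stop $\xi$ at $\kappa$. It is a continuous local martingale, and we write $\ud\xi_s=\dot\xi_s\,\ud e_s$.

\begin{lemma}\label{lem:one}
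The following statements hold.
\begin{itemize}
\item[i)] Let $w\in L^2(\n)$, with $\n(w)=0$ if $a>0$. Then $w_s=\n(w\mid\W_s)$ has a continuous version with $\ud w_s=\dot w_s\,\ud e_s$. Moreover $\n(\sup_s w_s^2)\le4\n(w^2)$, and $w_s\to0$ a.e.\ as $s\downarrow s_*$.
\item[ii)] Let $v\in\R^d$ satisfy $v\cdot f\ge-1$, $F$-a.e., and $v\cdot\beta+\int q\,v\cdot f\,\ud F\le0$. Then $v\cdot\xi_s\ge-1$ for all $s$, $\n$-a.e.
\item[iii)] Assume that $f$ is not $\bar F$-a.e.\ constant, or that $\bar F$ is a point mass. Then, $\n$-a.e., $\dot\xi_s\ne0$ for almost all $s\in(s_*,\kappa)$.
\end{itemize}
\end{lemma}

\begin{proof}
i) Apply It\^o's representation theorem and Doob's inequality conditionally on $\W_{s_0}$, and let $s_0\downarrow s_*$. Only the limit in the case $a=0$ needs an argument. If $w$ depends only on the path after $s_0$, then $w_s=P_{s_0-s}h(e_s)$ for $s<s_0$, with some $h\in L^2(\R)$. Hence $\n(w_s^2)=\|P_{s_0-s}h\|_2^2\to0$ as $s\to-\infty$. As $s_0$ varies, such $w$ are dense in $L^2(\n)$, so $\n(w_s^2)\to0$ for every $w$. Doob's inequality on $(-\infty,s]$ gives a.e.\ convergence.

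ii) The hypotheses imply $v\cdot f\in L^1(G)$ and
\[
\int v\cdot f\,\ud G=\int q\,v\cdot f\,\ud F+\frac{a}{1+a}\,v\cdot\beta\le-\frac{v\cdot\beta}{1+a}=g\,v\cdot c .
\]
Hence $\Pi v=v$, $v\cdot v_0=0$ and $v\cdot c\ge v\cdot m\ge-1$. In \eqref{st1}, $v\cdot\xi_s$ is therefore an average of numbers that are at least $-1$. In \eqref{st2} it equals $v\cdot(c-m)+\n(v\cdot f(\bar z)\mid\W_s)\ge-1$. In \eqref{st3} it equals $v\cdot f(\bar z)+(1+e_s-e_\iota)\,v\cdot(c-m)$, and $1+e_s-e_\iota\ge0$ up to $\kappa$.

iii) We first check that $h_1=f\circ\psi$ is not a.e.\ constant. Since $h_1\in L^2(\R)$ if $a=0$, and $h_1$ has Gaussian mean zero if $a>0$, it suffices to show that $F^\dagger(f\ne0)>0$. This is clear if $F(f\ne0)>0$, which covers the case of non-constant $f$. Now let $\bar F$ be a point mass. If $a=0$, then $F=0$, so $|\beta|=1$ and $c\neq0$. If $a>0$, the point is not $0$, because $\int q\,\ud F+|\beta|=1$. Its $\ell^2$-component vanishes, so again $F(f\ne0)>0$.

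If $\iota=1$, then $f$ is not $G$-a.e.\ constant. So $h_2(y)=\Pi f(\chi(y))+yv_0$ is not a.e.\ constant either: this is immediate if $\Pi=I$, and otherwise $(I-\Pi)h_2(y)=yv_0$.

In the interior of the first two stages, $\dot\xi_s$ equals $(P_{-s}h_1)'(e_s)$ and $(P_{1-s}h_2)'(e_s-e_0)$, respectively. The functions $P_{-s}h_1$ and $P_{1-s}h_2$ are real analytic, and they are non-constant by uniqueness for the two-sided Laplace transform. Their derivatives thus have only isolated zeros. The arguments have densities, so Fubini's theorem gives the claim for these stages. In the third stage $\dot\xi_s=\xi_\iota-f(\bar z)$, which is non-zero if $\kappa>\iota$.
\end{proof}

Finally, we give each path a clock. With $\gamma=a$ if $a>0$ and $\gamma=1$ if $a=0$, set
\[
\ell_s=\gamma\int_{s_*}^{s}\exp(u-e_u^2)\,\ud u,\qquad s\le\kappa .
\]
Then $0<\ell_\kappa<\infty$ and $\n(\ell_0)\le2$. From now on every path is stopped at $\kappa$, and $\n$ denotes the image measure. This does not affect $\kappa$, $\bar z$, $\xi$ or $\ell$.

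All these objects can be chosen predictable in $(\omega,t)$. For $\psi$ and $\chi$ this is the representation of kernels in \cite[Lemma 3.22]{Ka1}. When $a=0$ it is applied to countably many finite pieces of $F^\dagger$, placed on consecutive intervals, and $\psi=0$ elsewhere. The projection $\Pi$ is a Borel function of $G$, because its range has a Borel graph with closed sections, see \cite[Theorem 18.18]{Ke}. For a measurable family of functions $w$, we take jointly measurable versions of $w_s$ and $\dot w_s$, see \cite{SY}.

\subsection{The business time filtration}

We now attach paths to calendar times. Conditionally on $\F$, make the following independent draws on an extension of the probability space.
\begin{itemize}
\item For each $t$ in the countable set $J_0=\{t:z_t\ne0\text{ or }a_t>0\}$, draw a path $e^t$ from $\n_t(\,\cdot\mid\bar z=z_t)$. We use a predictable version of this disintegration, see \cite[Chapter 1]{Ka2}.
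\item Draw the points $(t,e^t)$ of a Poisson random measure with intensity $\ind_{\{a_t=0,\,\bar z_t(e)=0\}}\,\n_t(\ud e)\,\ud K_t$.
\end{itemize}
The paths of the second kind are attempts at a jump that end where they began. Their times are distinct and lie outside $J_0$, since $\ind_{\{a=0\}}\ud K$ has no atoms. Let $J$ be the set of all times carrying a path. Then $\bar z_t(e^t)=z_t$ on $J$. Put
\[
\bar\mu=\sum_{t\in J}\delta_{(t,e^t)},\qquad \bar\nu(\ud t,\ud e)=\n_t(\ud e)\,\ud K_t ,
\]
and let $\bar\FF$ be the usual augmentation of $\bar\F^0_t=\F_t\vee\sigma(\bar\mu|_{[0,t]})$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:cal}
The sigma-algebra $\bar\F_0$ is trivial, every $\FF$-martingale is an $\bar\FF$-martingale, and $\bar\nu$ is the $\bar\FF$-compensator of $\bar\mu$. For every square integrable $\bar\FF$-martingale $N$ there is an $\bar\FF$-predictable function $w$ with
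\begin{equation}\label{eq:w}
\Delta N_t=w_t(e^t)\,\ind_J(t).
\end{equation}
Under C.1, $N^c$ is a stochastic integral w.r.t.\ $S^c$.
\end{lemma}

In particular, a predictable property that holds $\bar\nu$-a.e.\ holds a.s.\ for all the paths $e^t$. Define
\[
\Lambda_t=t+\ell_\kappa*\bar\mu_t .
\]
The compensators of $\ell_0*\bar\mu$ and $\ind_\Phi*\bar\mu$ are at most $2K$. So only finitely many paths are deferred, and $\Lambda$ is finite. The gaps of $\Lambda$ are indexed by $J$.

For $r\in(\Lambda_{t-},\Lambda_t)$, let $s(r)$ be the time at which the clock of $e^t$ shows $r-\Lambda_{t-}$, and put $\pi_r=(s(r),e^t_{\cdot\wedge s(r)})$. For all other $r$, let $\pi_r$ be a cemetery point. We let $\GG$ be the usual augmentation of
\[
\G^0_r=\bar\F_{\Gamma_r-}\vee\sigma(\pi_{r'}:r'\le r).
\]

Let $N$ and $w$ be as in \eqref{eq:w}. Then $\EE\int_0^T\n_t(w_t^2)\,\ud K_t<\infty$. Also $a_t\n_t(w_t)=0$, since this is the predictable projection of $\Delta N$. So Lemma \ref{lem:one} i) applies to $w_{t,s}=\n_t(w_t\mid\W_s)$. We define the \emph{interpolation} of $N$ by $\tilde N_{\Lambda_{t-}}=N_{t-}$, $\tilde N_{\Lambda_t}=N_t$ and
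\[
\tilde N_r=N_{t-}+w_{t,s(r)}(e^t),\qquad r\in(\Lambda_{t-},\Lambda_t).
\]

\begin{lemma}\label{lem:bus}
The process $\tilde N$ is continuous and $\tilde N_r=\EE[N_T\mid\G_r]$. Consequently $\G_{\Lambda_t}=\bar\F_t$, the pair $(\GG,\Lambda)$ is a time extension, and all $\GG$-martingales are continuous.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:one} i), on the gap at $t$ the process $\tilde N$ follows a continuous arc from $N_{t-}$ to $N_t$, and
\[
\EE\sum_{t\in J}\sup_s w_{t,s}(e^t)^2\le4\,\EE\int_0^T\n_t(w_t^2)\,\ud K_t<\infty .
\]
So only finitely many arcs exceed a given diameter. Since $N$ is c\`adl\`ag and jumps only on $J$, $\tilde N$ is continuous.

Fix $r>0$ that is a.s.\ not an endpoint of a gap. This excludes only countably many values. The time $\Gamma_r$ is an $\bar\FF$-stopping time and $\G^0_r\subseteq\bar\F_{\Gamma_r}$. Hence $\EE[N_T\mid\G^0_r]=\EE[N_{\Gamma_r}\mid\G^0_r]$. Let $O\in\G^0_r$ be the event that $r$ lies inside a gap. Off $O$ we have $N_{\Gamma_r}=N_{\Gamma_r-}=\tilde N_r$.

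On $O$, the sigma-algebra $\G^0_r$ is generated by $\bar\F_{\Gamma_r-}$ and $\pi_r$. Indeed, for $r'<r$, $\pi_{r'}$ is determined by $\bar\F_{\Gamma_r-}$ on $\{\Gamma_{r'}<\Gamma_r\}$, and by $\bar\F_{\Gamma_r-}$ and $\pi_r$ otherwise. Let $C$ be bounded and $\bar\FF$-predictable, and let $\varphi$ be bounded and measurable. For $\Lambda_{t-}<r$, let $\rho_t$ be the $(\W_s)$-stopping time at which the clock reaches $r-\Lambda_{t-}$. The compensation formula gives
\[
\EE\big[\ind_O\,C_{\Gamma_r}\varphi(\pi_r)\Delta N_{\Gamma_r}\big]
=\EE\int_0^T C_t\ind_{\{\Lambda_{t-}<r\}}\,\n_t\big(\ind_{\{\rho_t<\kappa\}}\varphi(\rho_t,e_{\cdot\wedge\rho_t})\,w_t\big)\,\ud K_t .
\]
By optional stopping under $\n_t$, we may replace $w_t$ by $w_{t,\rho_t}$. Using the compensation formula again, we obtain $\EE[\ind_O\,C_{\Gamma_r}\varphi(\pi_r)(\tilde N_r-N_{\Gamma_r-})]$. Since $\tilde N_r$ is $\G^0_r$-measurable, $\tilde N_r=\EE[N_T\mid\G^0_r]$. Continuity then gives $\tilde N_r=\EE[N_T\mid\G_r]$ for every $r$.

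As $\{\Lambda_t<r\}=\{\Gamma_r>t\}$, each $\Lambda_t$ is a $\GG$-stopping time. Optional stopping yields $\EE[N_T\mid\G_{\Lambda_t}]=N_t$ for every $N_T\in L^2(\bar\F_T)$, so $\G_{\Lambda_t}=\bar\F_t$. Lemma \ref{lem:cal} now gives the requirements of Definition \ref{def:ext}. Every square integrable $\GG$-martingale is an interpolation, hence continuous. The same follows for all martingales by approximation in $L^1$.
\end{proof}

Stopping $N$ at $\tau$ stops $\tilde N$ at $\Lambda_\tau$. So the interpolation of a locally square integrable $\bar\FF$-martingale is a continuous $\GG$-local martingale.

\subsection{The embedding theorem}

\begin{theorem}\label{thm:embed}
For every $\R^d$-valued semimartingale $S$ there are a time extension, in which all martingales are continuous, and a continuous $\GG$-local martingale $X$ with $X_\Lambda=S$ and the following properties.
\begin{itemize}
\item[i)] If $x>0$, $H\in L(S)$ and $x+H\bullet S$ is a non-negative supermartingale, then $H_\Gamma\in L(X)$ and $x+H_\Gamma\bullet X\ge0$.
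\item[ii)] Under C.1 and C.2$'$, every $\GG$-local martingale starting at $0$ is a stochastic integral w.r.t.\ $X$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the time extension of Lemma \ref{lem:bus}. Define $X_{\Lambda_{t-}}=S_{t-}$, $X_{\Lambda_t}=S_t$ and
\[
X_r=S_{t-}+\xi_{t,s(r)}(e^t),\qquad r\in(\Lambda_{t-},\Lambda_t).
\]

\emph{The local martingale property.} The process $R=(\xi_\kappa-\xi_0)*\bar\mu$ is a finite sum over the deferred paths. By \eqref{eq:dec},
\[
M:=S-S_0-R=S^c+M'+B+b*\bar\mu,\qquad b=\xi_0-(1-q(\bar z))f(\bar z).
\]
Off $\Phi$ we have $b=q(\bar z)f(\bar z)$, and on $\Phi$ we have $|b|\le3/2$. Hence $\n(|b|)\le\int(1-q)q|f|\,\ud F+3\le4$, and
\[
\n(b)=\int(1-p)qf\,\ud F+gc-\int p(1-q)f\,\ud F=gc-\int(p-q)f\,\ud F=-\frac{\beta}{1+a}-\frac{a\beta}{1+a}=-\beta .
\]
Thus $B+b*\bar\mu=b*\bar\mu-b*\bar\nu$, and $M$ is an $\bar\FF$-local martingale with $M^c=S^c$. Its jumps are $\xi_0(e^t)\ind_J(t)$, and $\n(|\xi_0|^2)\le3$. So $M$ is locally square integrable, and on each gap $\tilde M$ follows the stage \eqref{st1} and then stays constant.

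For $k\ge1$ let $\kappa_k=\inf\{s\ge0:|\xi_s-\xi_0|\ge k\}\wedge\kappa$ and $w^k=\xi_{\kappa_k}-\xi_0$. This function is bounded and vanishes off $\Phi$. Moreover $\n(w^k\mid\W_s)$ equals $0$ for $s\le0$ and $\xi_{s\wedge\kappa_k}-\xi_0$ for $s\ge0$. So $R^k=w^k*\bar\mu$ is a locally square integrable martingale, and $X^k=S_0+\tilde M+\tilde R^k$ is a continuous local martingale. Since finitely many paths are deferred, a.s.\ $X^k=X$ for all large $k$. Therefore $X$ is continuous and adapted, and stopping at $\inf\{r:X_r\ne X^k_r\}$ shows that it is a local martingale.

\medskip
\emph{Proof of i).} Put $V=x+H\bullet S$. For $\varepsilon>0$ let $v^k=H\ind_{\{|H|\le k\}}/(V_-+\varepsilon)$. Then $v^k\bullet S$ is the integral of a bounded non-negative process w.r.t.\ $V$. It is thus a local supermartingale, and its jumps are at least $-1$. By \eqref{eq:dec}, its predictable part has density $v^k\cdot\beta+\int q\,v^k\cdot f\,\ud F$ w.r.t.\ $K$. So $v^k_t$ satisfies the hypotheses of Lemma \ref{lem:one} ii), $\PP\otimes\ud K$-a.e. It follows that $v^k_t\cdot(X_r-S_{t-})\ge-1$ on all gaps. Letting $k\to\infty$ and $\varepsilon\to0$, we get
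\begin{equation}\label{eq:pos}
V_{t-}+H_t\cdot(X_r-S_{t-})\ge0,\qquad r\in[\Lambda_{t-},\Lambda_t].
\end{equation}

To prove integrability, take $\varepsilon=1$ and $L^k=v^k_\Gamma\bullet X$. By \eqref{eq:cov}, $\inf_rL^k_r\ge\inf_t(v^k\bullet S)_t-1$. The right-hand side is bounded in probability, since $v^k\bullet S$ converges uniformly in probability. By the Dambis--Dubins--Schwarz theorem, for a Brownian motion $W$ and $u,y>0$,
\[
\PP\big(\langle L^k\rangle_\infty>u\big)\le\PP\big(\inf_rL^k_r\le-y\big)+\PP\big(\inf_{r\le u}W_r>-y\big).
\]
So the increasing sequence $\langle L^k\rangle_\infty$ is bounded in probability and has a finite limit. This means that $(H/(V_-+1))_\Gamma\in L(X)$. As the paths of $V$ are bounded, $H_\Gamma\in L(X)$. Now \eqref{eq:cov} and \eqref{eq:pos} give $x+H_\Gamma\bullet X\ge0$.

\medskip
\emph{Proof of ii).} Let $D$ be the predictable set on which $f$ is $\bar F$-a.e.\ constant. On $D$ the jump of $S$ equals this constant, which is $0$ where $a=0$. So $\ind_D\bullet S$ is predictable. By C.2$'$ no $N^j$ jumps on $D$, and therefore $\bar F$ is a point mass $\PP\otimes\ud K$-a.e.\ on $D$. Hence Lemma \ref{lem:one} iii) applies $\PP\otimes\ud K$-a.e.

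By the Kunita--Watanabe decomposition and localisation, it suffices to show that a square integrable $\GG$-martingale starting at $0$ and orthogonal to $X$ vanishes. By Lemma \ref{lem:bus}, it is the interpolation $\tilde N$ of some $N$, with jump function $w$.

Recall that brackets can be computed pathwise. Almost surely, on every compact interval, the bracket of a real continuous local martingale is the limit of $4^{-k}$ times the number of steps it makes between neighbouring points of $2^{-k}\mathbb Z$. For Brownian motion this follows from the Borel--Cantelli lemma, and in general by a time-change. The count does not depend on the parametrisation, and we can use it both in $\GG$ and under $\n_t$. By polarisation, inside the gap at $t$ and in the parameter $s$,
\[
\ud\langle\tilde N,X\rangle=\dot w_{t,s}\,\dot\xi_{t,s}\,\ud s,\qquad \ud\langle\tilde N\rangle=\dot w_{t,s}^2\,\ud s .
\]
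The first expression is zero and $\dot\xi\ne0$ a.e. So $\tilde N$ is constant on every gap, and $N$ is continuous.

The process $X-\tilde M$ moves only on finitely many gaps. Hence $\langle\tilde N,\tilde M\rangle=\langle\tilde N,X\rangle=0$. If $\tau$ is an $\bar\FF$-stopping time such that $M^\tau$ is square integrable, then $\tilde N\tilde M^{\Lambda_\tau}$ is a uniformly integrable martingale. Sampling it at the times $\Lambda_t$ shows that $NM^\tau$ is an $\bar\FF$-martingale. Thus $\langle N,S^c\rangle=\langle N,M\rangle=0$. By Lemma \ref{lem:cal}, $N=N^c$ is an integral w.r.t.\ $S^c$, so $N=0$.
\end{proof}

\section{Application to market completion and utility maximisation}\label{S4}

\subsection{Refinements and deflators}

Now $S$ is the price of $d$ stocks, and there is a bond with constant price $1$. For $x>0$, a strategy $H\in L(S)$ is \emph{$x$-admissible} if its \emph{wealth process} $V=x+H\bullet S$ is non-negative. A \emph{deflator} is a strictly positive c\`adl\`ag process $Y$ with $Y_0=1$ such that $YV$ is a supermartingale for all such $V$. The density process of an equivalent local martingale measure is an example.

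If a deflator exists, then C.2 and C.2$'$ are equivalent. Indeed, suppose that $\ind_D\bullet S$ is predictable. Its jumps occur at predictable times, and trading only at such a time $\tau$ gives the terminal wealth $1+k|\Delta(\ind_D\bullet S)_\tau|^2$ for any $k>0$. The deflator forces this jump to be zero.

\begin{definition}\label{def:ref}
A \emph{refinement} of $S$ is a time extension together with a continuous $\GG$-semimartingale $X$ such that
\begin{enumerate}
\item $S=X_\Lambda$;
\item if $H$ is $x$-admissible for $S$, then $H_\Gamma$ is $x$-admissible for $X$;
\item $X$ has a \emph{state price density}, that is, a strictly positive continuous local martingale $Z$ with $Z_0=1$ such that $ZX$ is a local martingale.
\end{enumerate}
It is \emph{complete} if every $\GG$-local martingale starting at $0$ is a stochastic integral w.r.t.\ $X^c$.
\end{definition}

In a complete refinement $Z$ is unique. By the usual application of It\^o's formula to $\EE[Z_{\Lambda_T}\eta\mid\G_r]/Z_r$, every claim $\eta\ge0$ with finite price $\EE[Z_{\Lambda_T}\eta]$ is replicated at that price.

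We use the invariance of self-financing strategies under a change of num\'eraire, cf.\ \cite{GK}. Call $\phi\in L(\Sigma)$ self-financing for a semimartingale $\Sigma$ if $\phi\cdot\Sigma=\phi_0\cdot\Sigma_0+\phi\bullet\Sigma$. Then $\phi$ is also self-financing for $C\Sigma$, for any real semimartingale $C$. Indeed, integration by parts gives $(\phi\ind_{\{|\phi|\le k\}})\bullet(C\Sigma)=\ind_{\{|\phi|\le k\}}\bullet(C\,\phi\cdot\Sigma)$, and one lets $k\to\infty$. In particular, in a refinement, the product of $Z$ with any wealth process of $X$ is a local martingale.

\begin{theorem}\label{thm:defl}
Let $Y$ be an $\FF$-adapted process.
\begin{itemize}
\item[i)] $Y$ is a deflator if and only if $Y=Z_\Lambda$ for a state price density $Z$ of some refinement.
\item[ii)] Assume C.1 and C.2. If $Y$ is a deflator and $Y\hat V$ is a martingale for some wealth process $\hat V$ with $\hat V_T>0$, then this refinement can be chosen complete.
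\end{itemize}
\end{theorem}

\begin{proof}
If $Y=Z_\Lambda$ and $H$ is $x$-admissible, then $Z(x+H_\Gamma\bullet X)$ is a non-negative local martingale. Optional sampling and Lemma \ref{lem:cov} show that $Y$ is a deflator.

Conversely, let $Y$ be a deflator. Put $\varrho=1$ in case i). In case ii), normalise $\hat V_0=1$ and put $\varrho=Y\hat V$. Define
\[
\ud\PP'=\varrho_T\,\ud\PP,\qquad S'=(Y/\varrho)\,(1,S).
\]
Apply Theorem \ref{thm:embed} to $S'$ under $\PP'$. This gives a time extension and a continuous $\PP'$-local martingale $X'$ with $X'_\Lambda=S'$. Denote the first coordinate of $X'$ by $X^0$.

Let $H$ be $x$-admissible with wealth $V$. Then $\phi=(V_--H\cdot S_-,H)$ is self-financing for $(1,S)$, hence for $S'$. So $x+\phi\bullet S'=\phi\cdot S'=YV/\varrho$, which is a non-negative $\PP'$-supermartingale. Its left limit at $t$ is $\phi_t\cdot S'_{t-}$. By Theorem \ref{thm:embed} i) and \eqref{eq:cov}, $\phi_\Gamma\in L(X')$ and
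\begin{equation}\label{eq:sf}
x+\phi_\Gamma\bullet X'=\phi_\Gamma\cdot X'\ge0 .
\end{equation}
Taking $H=0$ shows that $X^0$ is a non-negative local martingale. Its terminal value is positive, so $X^0>0$. Define $X$ by $X'=X^0(1,X)$. Then $X$ is continuous and $X_\Lambda=S$. By \eqref{eq:sf}, $\phi_\Gamma$ is self-financing for $X'$, hence for $(1,X)$. So $H_\Gamma\in L(X)$ and
\begin{equation}\label{eq:sf2}
x+H_\Gamma\bullet X=\phi_\Gamma\cdot X'/X^0\ge0 .
\end{equation}

Extend $\PP$ by $\ud\PP=\varrho_T^{-1}\ud\PP'$. Bayes' formula carries \eqref{eq:imm} from $\PP'$ to $\PP$. The density process $\lambda_r=\EE'[\varrho_T^{-1}\mid\G_r]$ is continuous, and $\lambda_\Lambda=1/\varrho$. With $Z=X^0/\lambda$, the process $Z(1,X)=X'/\lambda$ is a $\PP$-local martingale and $Z_\Lambda=Y$. This proves i).

For ii), observe that $S$ is a smooth function of $S'$. So $S^c$ is an integral w.r.t.\ $(S')^c$, and by Girsanov's theorem C.1 holds for $S'$ under $\PP'$. If $\ind_D\bullet S'$ is predictable, then so is $\ind_D\bullet S$, and no $\PP$-martingale jumps on $D$. A $\PP'$-martingale is a ratio of two $\PP$-martingales, so C.2$'$ holds for $S'$ under $\PP'$. By Theorem \ref{thm:embed} ii), $X'$ represents all $\PP'$-local martingales of $\GG$.

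Let $\hat H$ and $\hat\phi$ correspond to $\hat V$. By \eqref{eq:sf}, $\hat\phi_\Gamma\cdot X'$ is a non-negative $\PP'$-local martingale with initial and terminal value $1$. It is therefore constant, and \eqref{eq:sf2} gives
\[
X'=\frac{(1,X)}{1+\hat H_\Gamma\bullet X}.
\]
By It\^o's formula, $X'-X'_0$ is an integral w.r.t.\ the $\PP'$-martingale part of $X$. So this martingale part has the predictable representation property. The property is preserved by an equivalent change of measure \cite[Theorem III.5.24]{JS}, and the refinement is complete.
\end{proof}

\subsection{Existence of a complete refinement}

\begin{theorem}\label{thm:complete}
Assume that $S$ has an equivalent local martingale measure. The following are equivalent.
\begin{itemize}
\item[i)] $S$ has a complete refinement.
\item[ii)] Conditions C.1 and C.2 hold.
\item[iii)] For every equivalent local martingale measure $\QQ$, there is a complete refinement with $Z_{\Lambda_T}=\ud\QQ/\ud\PP$.
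\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:defl} with $\hat V=1$ shows that ii) implies iii), and iii) clearly implies i). Assume i). For an $\FF$-martingale $N$ put $\tilde N_r=\EE[N_T\mid\G_r]$. Then $\tilde N-N_0$ is an integral w.r.t.\ $X^c$, and $\tilde N_\Lambda=N$ by \eqref{eq:imm}.

\emph{Condition C.2.} Let $\ind_D\bullet S$ be continuous. For $k\in\mathbb Z$ and $i\le d$, the stochastic exponential $V$ of $k\ind_D\bullet S^i$ is a strictly positive continuous wealth process. By Definition \ref{def:ref} and \eqref{eq:cov},
\[
V_t\big(1+k\ind_D(t)(X^i_r-S^i_{t-})\big)\ge0,\qquad r\in[\Lambda_{t-},\Lambda_t].
\]
Since $k$ is arbitrary, $X$ is constant on the gaps at times in $D$. Its bracket is then constant there, and so is $\tilde N$. Hence $\Delta N_t=\tilde N_{\Lambda_t}-\tilde N_{\Lambda_{t-}}=0$ on $D$.

\emph{Condition C.1.} By the Kunita--Watanabe decomposition and localisation, it suffices to show that a bounded continuous martingale $N$ with $N_0=0$ and $[N,S]=0$ vanishes. The process $N_\Gamma$ is $\GG$-adapted by Lemma \ref{lem:cov}. Optional stopping at $\Lambda_{\Gamma_r}\ge r$ gives $\tilde N_r=\EE[N_{\Gamma_r}\mid\G_r]=N_{\Gamma_r}$. So $\tilde N$ is constant on the gaps. Outside the gaps $X=(S_-)_\Gamma$. Integration by parts therefore reads
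\[
\tilde NX=N_\Gamma\bullet X+(S_-)_\Gamma\bullet\tilde N+\langle\tilde N,X\rangle .
\]
Evaluating at $\Lambda_t$ and using Lemma \ref{lem:cov}, we find $\langle\tilde N,X\rangle_\Lambda=[N,S]=0$. This bracket is also constant on the gaps, so it vanishes. Completeness gives $\tilde N=0$.
\end{proof}

Conditions C.1 and C.2 hold whenever every martingale is the sum of an integral w.r.t.\ $S^c$ and an integral w.r.t.\ the compensated jump measure of $S$. This covers L\'evy and exponential L\'evy models in their own filtration \cite[Theorem III.4.34]{JS}, such as the variance gamma, normal inverse Gaussian and Merton models. It also covers all discrete-time models in their own filtration. In these models, under the hypothesis of the theorem, every finite price $\EE_\QQ[\eta]$ of a claim $\eta\ge0$ is the cost of a perfect hedge in business time that uses only the stocks and the bond. On the other hand, the Heston model with imperfect correlation violates C.1 and has no complete refinement.

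For $d=1$, a complete refinement has the form $X=S_0+X^c+\int\theta\,\ud\langle X\rangle$. Measuring business time by $\langle X\rangle$ gives
\[
S_t=S_0+W_{\Lambda'_t}+\int_0^{\Lambda'_t}\tilde\theta_u\,\ud u,\qquad \Lambda'=\langle X\rangle_\Lambda ,
\]
with a Brownian motion $W$. These are dynamics of the type considered in \cite{DHKV}, but $\Lambda'$ is in general not independent of $W$ and has infinitely many jumps.

\subsection{The optimisation problem and the least favourable refinement}

For a utility function $U$ and $x>0$, define
\[
u_S(x)=\sup_H\EE\big[U(x+(H\bullet S)_T)\big],\qquad u_X(x)=\sup_{\tilde H}\EE\big[U(x+(\tilde H\bullet X)_{\Lambda_T})\big].
\]
The suprema run over all $x$-admissible strategies for $S$ and for a refinement $X$, respectively. An expectation is $-\infty$ if the negative part is not integrable. We stress that $\tilde H$ need not be constant on the gaps.

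\begin{assumption}\label{ass}
The price $S$ has an equivalent local martingale measure. The function $U:(0,\infty)\to\R$ is strictly increasing, strictly concave and continuously differentiable, with $U'(0+)=\infty$, $U'(\infty)=0$ and $\limsup_{x\to\infty}xU'(x)/U(x)<1$. Moreover $u_S(x)<\infty$ for some $x>0$.
\end{assumption}

Power and logarithmic utilities satisfy the conditions on $U$. Under Assumption \ref{ass}, \cite[Theorem 2.2]{KS} gives for each $x>0$ an optimal wealth process $\hat V=x+\hat H\bullet S$, a number $y>0$ and a deflator $Y$ such that
\begin{equation}\label{eq:KS}
U'(\hat V_T)=yY_T\qquad\text{and}\qquad Y\hat V\text{ is a martingale}.
\end{equation}
The strict positivity of $Y_T$ and of $\hat V_T$ follows from the first identity.

\begin{theorem}\label{thm:util}
Let Assumption \ref{ass} hold and fix $x>0$. Then $u_X(x)\ge u_S(x)$ for every refinement. There is a refinement in which
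\[
u_X(x)=u_S(x),\qquad \hat V_T=(U')^{-1}(yZ_{\Lambda_T}),
\]
and $x+\hat H_\Gamma\bullet X$ is the unique optimal wealth process. It can be chosen complete if and only if C.1 and C.2 hold.
\end{theorem}

\begin{proof}
The inequality follows from Definition \ref{def:ref} and Lemma \ref{lem:cov}. Apply Theorem \ref{thm:defl} to the deflator in \eqref{eq:KS}. This gives a refinement with $Z_\Lambda=Y$, which is complete under C.1 and C.2. These conditions are necessary by Theorem \ref{thm:complete}.

Let $\tilde V$ be any wealth process of $X$ starting at $x$. By concavity and \eqref{eq:KS},
\begin{equation}\label{eq:conc}
U(\tilde V_{\Lambda_T})\le U(\hat V_T)+yZ_{\Lambda_T}(\tilde V_{\Lambda_T}-\hat V_T).
\end{equation}
Since $Z\tilde V$ is a supermartingale, $\EE[Z_{\Lambda_T}\tilde V_{\Lambda_T}]\le x=\EE[Y_T\hat V_T]$. So $u_X(x)\le u_S(x)$, and $\hat H_\Gamma$ is optimal. If $\tilde V$ is optimal, strict concavity gives $\tilde V_{\Lambda_T}=\hat V_T$. Then $Z\tilde V$ has constant expectation, so it is the martingale closed by $Y_T\hat V_T$. This determines $\tilde V$.
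\end{proof}

Conditioning \eqref{eq:conc} and using \eqref{eq:imm} gives the conditional form of the problem studied in \cite{DHKV}. If $\tilde V_{\Lambda_t}=\hat V_t$, then
\[
\EE[U(\tilde V_{\Lambda_T})\mid\G_{\Lambda_t}]\le\EE[U(\hat V_T)\mid\F_t],
\]
with equality for the strategy $\hat H_\Gamma$.

The last example shows why the interpolation has to be chosen, and why martingale measures do not suffice.

\begin{example}\label{ex}
Let $\tau$ be an exponential time independent of a Brownian motion $W$. Put $\Lambda^0_t=t+\ind_{\{t\ge\tau\}}$ and $S=W_{\Lambda^0}+\theta\Lambda^0$, with a constant $\theta\ne0$. Let $\FF$ be generated by $S$ and $\Lambda^0$, and take $U=\log$. Assumption \ref{ass}, C.1 and C.2 hold.

The jump at $\tau$ is Gaussian and totally inaccessible. So admissible strategies vanish a.e.\ on $[0,\tau]$, and
\[
u_S(x)=\log x+\tfrac12\theta^2\,\EE[(T-\tau)^+].
\]
In the given Brownian market $W_r+\theta r$, run up to $\Lambda^0_T$, Merton's strategy yields the strictly larger value $\log x+\frac12\theta^2\EE[\Lambda^0_T]$.

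The dual optimiser $Y=x/\hat V$ equals $1$ on $[0,\tau]$, where $S$ has a drift. It is therefore not the density process of a local martingale measure. Theorem \ref{thm:util} nevertheless gives a complete continuous market with the value $u_S(x)$. In that market $Z=1$, and $X$ has no drift, up to time $\Lambda_{\tau\wedge T}$.
\end{example}

\paragraph{Conclusion.} In the framework of Section \ref{S2}, a market with an equivalent local martingale measure can be completed by inserting trading time exactly when C.1 and C.2 hold. Under Assumption \ref{ass}, the utility maximisation problem has an exact continuous counterpart in business time, with no structural condition on the drift or the jumps. The least favourable refinement is built from the dual optimiser, so the result is a representation and does not by itself compute that optimiser. We leave open when the business time filtration can be generated by a Brownian motion.

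\appendix
\section*{Appendix}

\textbf{Proof of Lemma \ref{lem:cov}.}\\
Let $H=\eta\ind_{(t_1,t_2]}$ with $\eta$ bounded and $\F_{t_1}$-measurable. By \eqref{eq:imm}, $\F_{t_1}\subseteq\G_{\Lambda_{t_1}}$. So $H_\Gamma=\eta\ind_{(\Lambda_{t_1},\Lambda_{t_2}]}$ is $\GG$-predictable, and \eqref{eq:cov} follows by evaluating the two elementary integrals. Under bounded pointwise convergence of $H$, both integrals converge uniformly in probability. The monotone class theorem gives the lemma for bounded $H$. In general, apply this to $H\ind_{\{|H|\le k\}}$. If $H\in L(S)$ and $H_\Gamma\in L(X)$, both integrals again converge uniformly in probability as $k\to\infty$. \qed

\medskip\noindent
\textbf{Proof of Lemma \ref{lem:cal}.}\\
Let $\eta$ be bounded and $\bar\F^0_t$-measurable. The construction has two properties. First, $\EE[\eta\mid\F]$ is $\F_t$-measurable. Second, given $\F$, the variable $\eta$ is independent of $\bar\mu|_{(t,T]}$. The first property shows that $\FF$-martingales are martingales in $(\bar\F^0_t)$, hence in $\bar\FF$ by right-continuity.

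\emph{The compensator.} Let $\mu'$ be the conditional mean of $\bar\mu$ given $\F$. This is an $\FF$-optional random measure with compensator $\bar\nu$. Indeed, on $\{\bar z\neq0\}$ this holds because $\bar z$ has distribution $F$ there. On $\{\bar z=0,\,a>0\}$ it holds because $\ind_{\{z_t=0,\,a_t>0\}}$ has predictable projection $a\bar F(\{0\})$. On $\{\bar z=0,\,a=0\}$ we have $\mu'=\bar\nu$. For $\eta\ge0$ as above and an $\FF$-predictable function $h\ge0$ vanishing on $[0,t]$, the two properties give
\[
\EE[\eta\;h*\bar\mu_T]=\EE\big[\EE[\eta\mid\F]\;h*\mu'_T\big]=\EE\big[\EE[\eta\mid\F]\;h*\bar\nu_T\big]=\EE[\eta\;h*\bar\nu_T].
\]
The predictable sets $D_k=\{|e_0|\le k\}\cap\{a=0\text{ or }a>1/k\}$ exhaust the space, and $\ind_{D_k}*\bar\nu\le2kK$. Localising $K$ and using a monotone class argument, we conclude that $\bar\nu$ is the $\bar\FF$-compensator of $\bar\mu$.

\emph{The martingales.} Property \eqref{eq:w} is preserved by linear combinations and by $L^2$-limits of terminal values, since the jump functions then form a Cauchy sequence in $L^2(\PP\otimes\bar\nu)$. The property that $N^c$ is an integral w.r.t.\ $S^c$ is preserved as well. The $N^j$ satisfy \eqref{eq:w}, because $z_t=\bar z_t(e^t)\ind_J(t)$. Hence so does every square integrable $\FF$-martingale.

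It remains to treat a total family of terminal values. We take $N_T=\eta\exp(-h*\bar\mu_T)$, where $\eta$ is bounded and $\F$-measurable, and $h\ge0$ is bounded, $\FF$-predictable and supported in some $D_k$. These variables form a multiplicative class generating $\bar\F_T$, so they are total in $L^2(\bar\F_T)$. Put
\begin{align*}
\Theta_t&=\EE[\exp(-h*\bar\mu_t)\mid\F]\\
&=\exp\Big(-\big(\ind_{\{a=0,\,\bar z=0\}}(1-\exp(-h))\big)*\bar\nu_t\Big)\prod_{u\in J_0,\,u\le t}\n_u\big(\exp(-h_u)\mid\bar z=z_u\big).
\end{align*}
This process is $\FF$-adapted, c\`adl\`ag and decreasing. It is strictly positive because $h*\bar\mu_T<\infty$. Conditioning first on $\F\vee\bar\F^0_t$ and then on $\bar\F^0_t$, and using right-continuity, we obtain
\[
N_t=\EE[N_T\mid\bar\F_t]=\exp(-h*\bar\mu_t)\;\Theta_t^{-1}\;\EE[\eta\,\Theta_T\mid\F_t].
\]
In particular $N_0$ is constant, so $\bar\F_0$ is trivial. Each of the three factors jumps only on $J$, by a predictable function of $e^t$. This gives \eqref{eq:w}. The first two factors have finite variation, so $N^c$ is an integral w.r.t.\ the continuous part of an $\FF$-martingale. Under C.1 it is therefore an integral w.r.t.\ $S^c$. \qed

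\end{document}
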